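\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Relational models for contingency tables\\ with two fixed totals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For positive data, a relational model has a unique maximum likelihood estimate under multinomial sampling, even if no effect corresponds to the fixed total. This paper shows how badly the statement fails when two totals are fixed. Every non-empty compact real algebraic set is homeomorphic to the set of maximum likelihood estimates under mutual independence in some three-way table, suitably divided into two strata, with all counts equal to 1 or 2. The same holds for a network model with two effects in each cell, whereas one effect per cell guarantees uniqueness. When the strata are part of the input, deciding whether the three-way likelihood reaches a given value is complete for the existential theory of the reals. Under two-way independence, for every fixed $\varepsilon>0$, it is NP-hard to approximate the maximized log-likelihood of $N$ observations to within $N^{1-\varepsilon}$.
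\end{abstract}

\section*{Introduction}

The purpose of this paper is to determine how far the theory of maximum likelihood estimation in relational models extends beyond Poisson and multinomial sampling. The next sampling scheme in the classical list is the product-multinomial one, in which the table is divided into strata and the total of each stratum is fixed.

The classical theory of log-linear models assumes that each fixed total has its own effect in the model (Birch, 1963; Haberman, 1974). The maximum likelihood estimate (MLE) is then unique whenever it exists. Conditioning Poisson counts on stratum totals (cf.\ Fienberg \& Rinaldo, 2012) leads to the same situation, because it normalizes every stratum separately. Klimova, Rudas, and Dobra (2012) removed the assumption for a single total. Without the overall effect, normalization is a genuine restriction and the model is a curved exponential family, and yet the MLE remains unique. Later work supplied fitting algorithms (Klimova \& Rudas, 2015; Forcina, 2017), the exact condition of existence when some counts are zero (Klimova \& Rudas, 2016), and a geometric description (Klimova \& Rudas, 2018), all for one total.

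A second total without an effect may be viewed as a linear constraint on a log-linear model. Estimation and large sample theory under such constraints were developed by Haber and Brown (1986), Lang (2004), and Mart\'{\i}n and Pardo (2010). Multiple maxima are known to occur in other curved families (Drton \& Richardson, 2004) and in latent class models (Fienberg, Hersh, Rinaldo, \& Zhou, 2007). The main result here is a universality theorem in the sense of Mn\"ev (1988): the set of global maxima can have the topology of any compact real algebraic set. It needs no latent variables and no zero counts, and the model is independence. A different universality property of three-way tables, concerning the tables with given marginals, was found by De Loera and Onn (2006).

Relational models with several fixed totals are defined in Section \ref{secDef}. For positive data, the MLE is unique if there is one stratum or if every cell has one effect. Example \ref{exMob} shows a $3\times 3$ table with two strata and a closed curve of estimates.

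Two constructions are given next. In Section \ref{secStrata}, a bilinear equation with rational coefficients is encoded in a partition of a table into two strata. In Section \ref{secRec}, any compact real algebraic set is described by linear equations and equations of the form $x_ix_j=\tau$, with all variables close to $1$.

These constructions are combined in Section \ref{secMain}. Theorem \ref{thMain} proves universality for three-way independence and for a network model with two effects per cell. Hence neither condition of uniqueness can be relaxed by replacing ``one'' with ``two''. The complexity of the three-way problem is determined in Corollary \ref{corETR}.

Two-way independence is treated in Section \ref{secTwo}. Universality is not proved for this model, but its maximized log-likelihood is shown to be NP-hard to approximate, and a table of size polynomial in $k$ can have $2^k$ separate global maxima. Some consequences are described in Section \ref{secApp}.

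\section{Relational Models with Several Fixed Totals}\label{secDef}

Let $\I$ be a finite set of cells and $S_1,\dots,S_J$ non-empty subsets covering $\I$. The model matrix $\mathbf A$ has the indicators of these subsets as rows. Suppose that $\I$ is partitioned into non-empty strata $\I_1,\dots,\I_K$, from which independent multinomial samples of sizes $N_1,\dots,N_K$ are taken. The observed counts are denoted by $\boldsymbol y$, and $N=\sum_kN_k$.

\begin{definition}
The \textit{relational model with strata} $\I_1,\dots,\I_K$ consists of the vectors $\boldsymbol\delta>0$ such that
\begin{equation}\label{eqModel}
\log\boldsymbol\delta=\mathbf A'\boldsymbol\beta\ \text{ for some }\boldsymbol\beta\in\R^J,
\qquad \sum_{i\in\I_k}\delta(i)=\nu_k,\quad k=1,\dots,K.
\end{equation}
Here $\nu_k=1$ in the model for probabilities, where $\boldsymbol\delta$ is written as $\boldsymbol p$, and $\nu_k=N_k$ in the model for expected frequencies.
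\end{definition}

An MLE is a maximizer of $l(\boldsymbol\delta)=\sum_i y(i)\log\delta(i)$ over the model. Estimates always refer to the cell parameters, so their multiplicity is unrelated to the identifiability of $\boldsymbol\beta$. For $K=1$, the model for probabilities is that of Klimova et al.\ (2012). If the overall effect is present and the $N_k$ are equal, the two versions of (\ref{eqModel}) differ only by a constant factor.

Write $\boldsymbol\delta^{(k)}$ for the vector that agrees with $\boldsymbol\delta$ on $\I_k$ and is zero elsewhere. The following elementary facts delimit what an example can show. The case $K=1$ is due to Klimova et al.\ (2012).

\begin{theorem}\label{thPos}
Suppose that $\boldsymbol y>0$ and that the model (\ref{eqModel}) is not empty.
\begin{enumerate}[(i)]
\item The set of MLEs is non-empty and compact, and is a union of connected components of a real algebraic set.
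\item If $\hat{\boldsymbol\delta}$ belongs to the model and
\begin{equation}\label{eqLik}
\mathbf A\boldsymbol y=\sum_k\alpha_k\mathbf A\hat{\boldsymbol\delta}^{(k)}
\end{equation}
with all $\alpha_k>0$, then $\hat{\boldsymbol\delta}$ is the only MLE.
\item The MLE is unique if $K=1$, or if every cell belongs to exactly one of the subsets $S_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The model is bounded and is closed in the positive orthant, and $l\to-\infty$ on it when a coordinate tends to zero. Thus the upper level sets of $l$ are compact. The first condition in (\ref{eqModel}) is equivalent to finitely many binomial equations, obtained from an integer basis of $Ker(\mathbf A)$. These, the equations for the totals, and $\prod_i\delta(i)^{y(i)}=\exp(\max l)$ define an algebraic set in which no point has a zero coordinate. The MLEs form its positive part, which is both open and closed in it.

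(ii) For $\boldsymbol\delta$ in the model, $\log\boldsymbol\delta-\log\hat{\boldsymbol\delta}$ lies in the row space of $\mathbf A$. Hence
$$
l(\boldsymbol\delta)-l(\hat{\boldsymbol\delta})
=\sum_k\alpha_k\sum_{i\in\I_k}\hat\delta(i)\log\frac{\delta(i)}{\hat\delta(i)}
\le\sum_k\alpha_k\sum_{i\in\I_k}(\delta(i)-\hat\delta(i))=0,
$$
with equality only for $\boldsymbol\delta=\hat{\boldsymbol\delta}$.

(iii) If $K=1$, the gradient $\mathbf A\boldsymbol\delta$ of the constraint is positive, so an MLE satisfies (\ref{eqLik}), necessarily with $\alpha_1>0$. If the subsets partition the table, the model is a convex set, and $l$ is strictly concave.
\end{proof}

\begin{example}\label{exMob}
In a $3\times3$ mobility table, let the immobile respondents (the diagonal) and the mobile ones be sampled separately. Suppose that all diagonal counts are $6$ and all other counts are $7$. Under independence for expected frequencies, $\delta_{ij}=a_ib_j$, with diagonal total $18$ and grand total $60$. Then
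$$l(\boldsymbol\delta)=20\sum_i\log\delta_{ii}\le 60\log 6,$$
and equality holds exactly when
$$\delta_{ij}=6x_i/x_j,\qquad (x_1+x_2+x_3)(x_1^{-1}+x_2^{-1}+x_3^{-1})=10.$$
The last product is a strictly convex function of $\log(x_1/x_3)$ and $\log(x_2/x_3)$, with minimum $9$. The MLEs therefore form a closed curve. Both $\hat\delta_{13}=3$ and $\hat\delta_{13}=12$ occur on it, for $x=(1,1,2)$ and $x=(2,2,1)$. \qed
\end{example}

From now on $K=2$, and the following models are considered:
\begin{enumerate}[(A)]
\item independence in a complete two-way table;
\item mutual independence in a complete three-way table;
\item the node effect model for a valued network, in which the cells are the edges of a complete tripartite graph with parts of equal size, and the edges at each node form one subset $S_j$.
\end{enumerate}
All three contain the overall effect. In (A) and (C), every cell belongs to exactly two subsets. Positive data are called \textit{balanced} if all one-way marginals are uniform or, in (C), if all node totals are equal. For instance, one observation in each cell gives balanced data. Unless stated otherwise, the model is the one for probabilities.

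\section{Strata with a Prescribed Bilinear Constraint}\label{secStrata}

A partition into two strata is given by a sign $\sigma(i)=\pm1$ for each cell, and the conditions on the totals become
$$\sum_i p(i)=2,\qquad \sum_i\sigma(i)p(i)=0.$$
To obtain coefficients other than $\pm1$, each category is replaced by a block of categories. The effects may then vary within blocks, and it has to be shown that such variation costs more likelihood than it can gain.

The symbol $\av{\cdot}$ denotes the average over all indices involved. In particular, $\av{g\,ab}$ is the average of $g_{ij}a_ib_j$ for a matrix $g$. Let $[n]=\{1,\dots,n\}$ and $\psi(t)=t-1-\log t$. Differentiation shows that
\begin{equation}\label{eqPsi}
\psi(t)\ge (t-1)^2/4\quad(0<t\le2),\qquad \psi(t)\ge (t-1)/4\quad (t\ge2).
\end{equation}
For a positive vector $a$ indexed by $[n]\times\Omega$, let $\bar a_i$ be its average over the block $\{i\}\times\Omega$, and put
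$$W(a)=\av{\psi(a/\bar a)}=\av{\log\bar a}-\av{\log a}.$$
This is the loss due to variation within blocks. It is zero only if $a$ is constant on every block.

\begin{lemma}\label{lemStrata}
Let $g^1,\dots,g^M$ be rational $n\times n$ matrices whose entries are bounded in absolute value by an integer $G\ge1$. Let $m\ge(256G)^2$ be an integer such that all $mg^k_{ij}$ are multiples of $2Mn^2$. Let $q$ be the power of $2$ with $4Gm\le q<8Gm$, and put $\Lambda=q/m$, $\Omega=\mathbb F_q^2$, $U=[n]\times\Omega$. There are sign matrices $\sigma^1,\dots,\sigma^M$ on $U\times U$ with the following properties.
\begin{enumerate}[(i)]
\item The block $(i,j)$ of $\sigma^k$ contains both signs and depends only on the value of $g^k_{ij}$.
\item If $a,b>0$ have block averages at most $2$ and $W=W(a)+W(b)\le(4096G)^{-2}$, then
$$|\Lambda\av{\sigma^k ab}-\av{g^k\bar a\bar b}|\le W/2.$$
If $W=0$, the bound on the block averages is not needed.
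\item There are matrices $y^1,\dots,y^M$ on $U\times U$ with entries $1$ and $2$, all of whose rows and columns have the same sum, such that the total of the entries with sign $+1$ equals the total of those with sign $-1$.
\end{enumerate}
All these matrices can be computed in time polynomial in $M,n,G,m$.
\end{lemma}

\begin{proof}
For a given block let $\gamma=g^k_{ij}/\Lambda$. Then $|\gamma|\le1/4$ and $q\gamma$ is an even integer. Choose a function $\chi_\gamma:\mathbb F_q\to\{\pm1\}$ with average $\gamma$, and let the entry of the block in position $(s,t)\in\Omega\times\Omega$ be
$$\chi_\gamma(s_1t_1+s_2+t_2).$$
This gives (i). The $q$ level sets of $s_1t_1+s_2+t_2$ will be called layers. Each layer meets every row and column of the block in $q$ entries.

Let $\bar\gamma$ be the average of $\gamma$ over all $Mn^2$ blocks. The number $q|\bar\gamma|$ is an integer not exceeding $q/4$, and each block has at least $3q/8$ layers of either sign. In every block, put $y=2$ on $q|\bar\gamma|$ layers whose sign is opposite to that of $\bar\gamma$, and $y=1$ elsewhere. This proves (iii).

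For (ii), let $E$ be a block with $\gamma$ subtracted from each entry. Its row and column sums vanish, and $|E(s,t)|\le2$. Moreover, for all real functions $u,v$ on $\Omega$,
\begin{equation}\label{eqHad}
|\av{E\,uv}|\le q^{-1/2}\av{u^2}^{1/2}\av{v^2}^{1/2}.
\end{equation}
This is the usual Hadamard matrix estimate. Expand $\chi_\gamma-\gamma$ in the non-trivial additive characters $e$ of $\mathbb F_q$; the coefficients are at most $1$ in absolute value. Let $u_e(s_1)$ be the average of $e(s_2)u(s_1,s_2)$ over $s_2$, and define $v_e$ likewise. The sign matrix $e(s_1t_1)$ has orthogonal rows, so the contribution of $e$ is at most $q^{-1/2}\av{u_e^2}^{1/2}\av{v_e^2}^{1/2}$ in absolute value. Summing over $e$ with the Cauchy--Schwarz inequality and Parseval's identity gives (\ref{eqHad}).

Now put $u=a/\bar a-1$ and $v=b/\bar b-1$, and let $u_i,v_j$ be their restrictions to blocks. These have average zero, and thus
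$$\av{\sigma^kab}-\Lambda^{-1}\av{g^k\bar a\bar b}=\frac1{n^2}\sum_{i,j}\bar a_i\bar b_j\av{E_{ij}\,u_iv_j},$$
which vanishes if $W=0$. Write $u=u^\circ+u^\bullet$, where $u^\bullet$ retains the entries larger than $1$ and $u^\circ$ the others, and split $v$ in the same way. By (\ref{eqPsi}),
$$\av{(u^\circ)^2}+\av{u^\bullet}\le4W(a),\qquad \av{(v^\circ)^2}+\av{v^\bullet}\le4W(b).$$
In particular $\av{|u^\circ|}\le2\sqrt W$. Since $\av v=0$ and all negative entries of $v$ belong to $v^\circ$, also $\av{|v|}\le4\sqrt W$.

In the decomposition $uv=u^\circ v^\circ+u^\bullet v+u^\circ v^\bullet$, the first term contributes at most $16q^{-1/2}\sqrt{W(a)W(b)}\le8q^{-1/2}W$, by (\ref{eqHad}). The other two contribute at most
$$8\big(\av{u^\bullet}\av{|v|}+\av{|u^\circ|}\av{v^\bullet}\big)\le128W^{3/2}.$$
After multiplication by $\Lambda<8G$, each of these two bounds is at most $W/4$.
\end{proof}

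\section{Reciprocal Systems and Real Algebraic Sets}\label{secRec}

\begin{definition}
A \textit{reciprocal system} of size $n$ consists of an involution $i\mapsto i^*$ of $[n]$, positive rational numbers $\tau_i=\tau_{i^*}$ and $\kappa$, and a rational matrix $\mathbf L$ with $n$ columns. Its solution set is
$$X=\{x\in\R^n_{>0}:\ x_ix_{i^*}=\tau_i\text{ for all }i,\quad \mathbf Lx=0,\quad \av x=\kappa\}.$$
The system is \textit{tight} if $|\log\kappa|$ and all $|\log\tau_i|$ are at most $\eta_n=10^{-10}n^{-2}$.
\end{definition}

The set $X$ is compact, since its coordinates are bounded above and therefore also away from zero.

\medskip
\textbf{Example \ref{exMob} (Revisited)}
Scale $x$ so that $x_1+x_2+x_3=3$. The curve of estimates is then the solution set of a system of size $6$, with $i^*=i+3$ for $i\le3$, $\tau_i=9/10$, $\kappa=1$, and the linear equation $x_1+x_2+x_3=x_4+x_5+x_6$. \qed
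\medskip

Squares can be obtained from sums and reciprocals, a device used by Abrahamsen, Adamaszek, and Miltzow (2022). The version needed here also keeps track of the sum of the variables. For $z\in\R^d$, let $w$ run over the linear forms $z_i$ and $z_i+z_j$, $i<j$. On the bounded open polytope $\Pi=\{z:|w(z)|<1\text{ for all }w\}$ define
$$H(z)=\sum_wh(w(z)),\qquad h(t)=\frac{3t^2}{1-t^2}-t^2=2t^2+3t^4+3t^6+\cdots.$$
The function $H$ is strictly convex, vanishes only at $0$, and tends to infinity at the boundary of $\Pi$.

\begin{lemma}\label{lemQuad}
Let $Z\subseteq\Pi$ be the set of common zeros in $\Pi$ of finitely many rational polynomials of degree at most $2$, and let $n_0=1+3d(d+1)$. There are an involution of $[n_0]$ and a rational matrix $\mathbf L$ such that the positive solutions of $x_ix_{i^*}=1$, $\mathbf Lx=0$ correspond homeomorphically to the points $z\in Z$. Under this correspondence, $\sum_ix_i=n_0+H(z)$, and $1,z_1,\dots,z_d$ are rational linear forms in $x$.
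\end{lemma}

\begin{proof}
Take a coordinate $x_0$ paired with itself, so that $x_0=1$. For each $w$, take three coordinates $x_{w1},x_{w2},x_{w3}$ with partners $x^*_{w1},x^*_{w2},x^*_{w3}$. Define $z_i$ as $x_{w1}-x_0$ for $w=z_i$, and impose
$$x_{w1}=x_0+w(z),\qquad x_{w2}=x_0-w(z),\qquad x^*_{w1}+x^*_{w2}=2x^*_{w3}.$$
The last equation says that $x_{w3}=1-w(z)^2$. The positive solutions are thus parameterized by $z\in\Pi$, and the six coordinates belonging to $w$ add up to $6+h(w(z))$. Since $2z_iz_j=(z_i+z_j)^2-z_i^2-z_j^2$, every rational polynomial of degree at most $2$ in $z$ is a rational linear form in $x$. The equations of $Z$ can therefore be added as rows of $\mathbf L$.
\end{proof}

The condition $\av x=\kappa$ confines $z$ to a level set of $H$, which is a small convex sphere. The next proof places a given algebraic set on such a sphere by central projection. This is a variant of the algebraic one-point compactification (cf.\ Akbulut \& King, 1992).

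\begin{theorem}\label{thEmbed}
Every non-empty compact real algebraic set $V$ is homeomorphic to the solution set of a tight reciprocal system, none of whose solutions is a constant vector.
\end{theorem}

\begin{proof}
Every real algebraic set is homeomorphic to one defined over the real algebraic numbers (Parusi\'nski \& Rond, 2020), so assume that $V$ is of this kind. By the Tarski--Seidenberg principle, it has a point $v_0$ with algebraic coordinates. The set $V\setminus\{v_0\}$ is homeomorphic to $\{(v,t):v\in V,\ t|v-v_0|^2=1\}$. After new variables are introduced for monomials, this becomes a set $V_0\subseteq\R^e$ defined by polynomials of degree at most $2$ over a number field $\mathbb K\subset\R$. Enlarge $\mathbb K$, if necessary, so that its degree $r$ is at least $2$.

Put $d=r+(e+1)(r+1)$ and $n=n_0+4(r-1)$, with $n_0$ as in Lemma \ref{lemQuad}. The system will have size $n$, independently of the choices below.

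\textit{Step 1: the coefficients.}
The field $\mathbb K$ has generators $\alpha$ arbitrarily close to $0$ whose other conjugates all have modulus greater than $1$. To obtain one, multiply any generator by a large integer and subtract a close rational approximation of the product. In the $d$ variables $\xi_1,\dots,\xi_r$ and $z_{ij}$, $0\le i\le e$, $0\le j\le r$, with the convention $\xi_0=1$, impose
\begin{equation}\label{eqField}
\xi_{j+1}=\xi_1\xi_j\quad(j<r),\qquad \sum_{j=0}^r\mu_j\xi_j=0,\qquad z_{ij}=\xi_jz_{i0},
\end{equation}
where $\sum_j\mu_jt^j$ is the minimal polynomial of $\alpha$. As $|\xi_1|<1$ in $\Pi$, the solutions in $\Pi$ are exactly its points of the form
$$\xi_j=\alpha^j,\qquad z_{ij}=\alpha^j\zeta_i,\qquad \zeta\in\R^{e+1}.$$
On these points, a polynomial of degree at most $2$ in $\zeta$ over $\mathbb K$ equals a rational polynomial of degree at most $2$ in $(\xi,z)$, because $\alpha^j\zeta_i\zeta_k=z_{ij}z_{k0}$.

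Let $H_\alpha(\zeta)$ be the restriction of $H$ to these points. It is a strictly convex rational function over $\mathbb K$ and tends to infinity at the boundary of its bounded domain. Choose $\alpha$ and a rational point $\zeta^0$, other than the minimizer of $H_\alpha$, so close to $0$ that
$$h_0=H_\alpha(\zeta^0)<\eta_n/2.$$
Note that $h_0\in\mathbb K$.

\textit{Step 2: the projection.}
Let $\Sigma=\{\zeta:H_\alpha(\zeta)=h_0\}$. Take a basis $\lambda_0,\dots,\lambda_e$ of the linear forms in $\zeta-\zeta^0$ over $\mathbb K$, with $\lambda_0$ the differential of $H_\alpha$ at $\zeta^0$. By strict convexity, $\lambda_0<0$ on $\Sigma\setminus\{\zeta^0\}$. Every ray from $\zeta^0$ on which $\lambda_0<0$ meets $\Sigma$ in exactly one further point, and does so transversally. Therefore
$$\pi=(\lambda_1/\lambda_0,\dots,\lambda_e/\lambda_0):\ \Sigma\setminus\{\zeta^0\}\longrightarrow\R^e$$
is a homeomorphism. For each defining polynomial $f$ of $V_0$, impose
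\begin{equation}\label{eqCone}
\lambda_0^2\,f(\lambda_1/\lambda_0,\dots,\lambda_e/\lambda_0)=0,
\end{equation}
where the left side is read as a quadratic form in $\lambda_0,\dots,\lambda_e$. The solutions on $\Sigma$ form the compact set $Y=\{\zeta^0\}\cup\pi^{-1}(V_0)$. Both $Y$ and $V$ are one-point compactifications of $V_0$, so they are homeomorphic.

Apply Lemma \ref{lemQuad} to (\ref{eqField}) and (\ref{eqCone}). The solutions with $\sum_ix_i=n_0+h_0$ form a copy of $Y$. Each of them has the distinct coordinates $1$ and $1+\alpha$.

\textit{Step 3: making the average rational.}
For a large integer $B$ and $1\le j<r$, choose $t_j\in\mathbb Q$ such that $\omega_j=B\alpha^j-t_j$ satisfies $|\omega_j|\le1/B$. Write
$$T=h_0+\sum_{j=1}^{r-1}\frac{2\omega_j^2}{1-\omega_j^2}=\sum_{j=0}^{r-1}T_j\alpha^j,\qquad T_j\in\mathbb Q.$$
An embedding of $\mathbb K$ that sends $\alpha$ to another conjugate $\tilde\alpha$ sends $\omega_j$ to $\omega_j+B(\tilde\alpha^j-\alpha^j)$, whose modulus tends to infinity with $B$. Thus all conjugates of $T$, including $T$ itself, remain bounded. Inverting a fixed Vandermonde matrix shows that the $T_j$ remain bounded too. Hence $\epsilon_j=-T_j/(2B)\to0$.

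For each $1\le j<r$ and each choice of sign, add the pair of coordinates
$$(1\pm\epsilon_j)(1\pm\omega_j),\qquad (1\pm\omega_j)^{-1}.$$
The first is a rational affine function of $\xi_j$ and is fixed by a new row of $\mathbf L$. The second is fixed by setting $\tau=1\pm\epsilon_j$ for this pair. The sum of all $n$ coordinates is now $H_\alpha(\zeta)-h_0+n\kappa$, where $\kappa$ is defined by
$$n\kappa=n+T+2\sum_{j\ge1}\epsilon_j\omega_j=n+T_0+\frac1B\sum_{j\ge1}T_jt_j.$$
So $\kappa$ is rational, and the condition $\av x=\kappa$ selects exactly $Y$. As $B\to\infty$, all $\tau_i\to1$ and $\kappa\to1+h_0/n$. The system is therefore tight for large $B$.
\end{proof}

\section{The Set of Maximum Likelihood Estimates}\label{secMain}

In Example \ref{exMob}, the reciprocal equations arose as the case of equality between an arithmetic and a geometric mean. With three vectors of effects, the inequality can be strengthened so that it enforces linear equations as well.

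Consider a tight reciprocal system. Multiply $\mathbf L$ by a positive rational number so that the absolute values of its entries add up to at most $1/(40n)$; this does not change $X$. Define
\begin{align*}
F(a,b,c)&=\frac1{3n}\sum_{i=1}^n\frac{a_ib_{i^*}+b_ic_{i^*}+c_ia_{i^*}}{\tau_i}+(\mathbf La)'(\mathbf Lb),\\
\Gamma(a,b,c)&=\exp\Big\{\tfrac23\big(\av{\log a}+\av{\log b}+\av{\log c}\big)-\av{\log\tau}\Big\}.
\end{align*}

\begin{lemma}\label{lemMeans}
If $a,b,c\in[1/2,2]^n$, then $F\ge\Gamma$. Equality holds if and only if $a=b=c$, $\mathbf La=0$, and $a_ia_{i^*}=\Gamma\tau_i$ for all $i$.
\end{lemma}

\begin{proof}
The first part of $F$ is the arithmetic mean $F_0$ of $3n$ positive numbers, each at most $8$, whose geometric mean is $\Gamma$. Replacing two of them, $s$ and $t$, by $\sqrt{st}$ preserves the geometric mean, so
$$F_0-\Gamma\ge\frac{(\sqrt s-\sqrt t)^2}{3n}\ge\frac{(s-t)^2}{96n}.$$
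Let $\mu=\max_i|a_i-b_i|$. At an index attaining the maximum, take $s=a_ic_{i^*}/\tau_i$ and $t=b_ic_{i^*}/\tau_i$. Then $|s-t|\ge\mu/4$, and $F_0-\Gamma\ge\mu^2/(1536n)$. On the other hand,
$$(\mathbf La)'(\mathbf Lb)\ge-\tfrac14|\mathbf L(a-b)|^2\ge-\mu^2/(6400n^2).$$
Hence $F>\Gamma$ unless $a=b$. If $a=b$, then $F-\Gamma=(F_0-\Gamma)+|\mathbf La|^2$. This vanishes exactly when $\mathbf La=0$ and all $3n$ numbers equal $\Gamma$, which also forces $c=a$.
\end{proof}

\begin{theorem}\label{thTransfer}
Let a tight reciprocal system have solution set $X$, and put $\ell^*=\frac32\av{\log\tau}-3\log\kappa$. Let $\phi=1$ for the model (B) and $\phi=2/3$ for the model (C). For either model, Lemma \ref{lemStrata} yields a table with two strata such that, for all balanced data and all $\boldsymbol p$ in the model,
\begin{equation}\label{eqBound}
l(\boldsymbol p)\le N\{\log(2/|\I|)+\phi\,\ell^*\}.
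\end{equation}
The set on which equality holds is homeomorphic to $X$.
\end{theorem}

\begin{proof}
Let $\rho=\kappa^{-2}$, and let $C_{ij}=n/\tau_i$ if $j=i^*$ and $C_{ij}=0$ otherwise. Lemma \ref{lemStrata} is applied with $G=5n$.

For (B), take $M=n$ and
$$g^k_{ij}=\tfrac13(C_{ij}+C_{jk}+C_{ki})+n^2(\mathbf L'\mathbf L)_{ij}-\rho.$$
The table is $U\times U\times[n]$, with signs $\sigma^k$ in the slice $k$. A positive array with total $2$ that satisfies independence has entries $2a_ub_vc_k/|\I|$, where $\av a=\av b=\av c=1$. It belongs to the model if and only if $\sum_kc_k\av{\sigma^kab}=0$. Put $\bar c=c$ and $W(c)=0$. Then
$$\frac1n\sum_kc_k\av{g^k\bar a\bar b}=F(\bar a,\bar b,\bar c)-\rho.$$

For (C), take $M=3$ and
$$g^1_{ij}=C_{ij}+3n^2(\mathbf L'\mathbf L)_{ij}-\rho,\qquad g^2_{ij}=g^3_{ij}=C_{ij}-\rho.$$
The three parts of the graph are copies of $U$, with node effects $a,b,c$. The edges between the parts $(1,2)$, $(2,3)$, $(3,1)$ receive the signs $\sigma^1,\sigma^2,\sigma^3$. Write each cell parameter as $2/|\I|$ times the product of its two node effects. Membership in the model then means that
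$$\av a\av b+\av b\av c+\av c\av a=3,\qquad \av{\sigma^1ab}+\av{\sigma^2bc}+\av{\sigma^3ca}=0.$$
Under the first of these conditions,
$$\tfrac13\big(\av{g^1\bar a\bar b}+\av{g^2\bar b\bar c}+\av{g^3\bar c\bar a}\big)=F(\bar a,\bar b,\bar c)-\rho.$$

In both cases, for balanced data,
$$l(\boldsymbol p)=N\{\log(2/|\I|)+\phi\,\ell\},\qquad \ell=\av{\log a}+\av{\log b}+\av{\log c}.$$
Let $W=W(a)+W(b)+W(c)$, and let $t_1,t_2,t_3$ be the pairwise products of $\av a,\av b,\av c$. Since $t_1+t_2+t_3=3$,
\begin{equation}\label{eqSplit}
-\ell=W+\av{\psi(\bar a/\av a)}+\av{\psi(\bar b/\av b)}+\av{\psi(\bar c/\av c)}+\tfrac12\sum_j\psi(t_j).
\end{equation}

Suppose that $\boldsymbol p$ is in the model and $\ell\ge\ell^*$. By tightness, $-\ell\le5\eta_n$. Therefore $W\le(4096G)^{-2}$, and every value of $\psi$ displayed in (\ref{eqSplit}) is at most $10^{-9}$. By (\ref{eqPsi}), the corresponding arguments are within $10^{-4}$ of $1$. As $\av a^2,\av b^2,\av c^2$ are of the form $t_it_j/t_k$, it follows that $\bar a,\bar b,\bar c\in(1/2,2)^n$.

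Lemma \ref{lemStrata}(ii) now gives $|F(\bar a,\bar b,\bar c)-\rho|\le W/2$. Together with Lemma \ref{lemMeans},
$$\rho+\frac W2\ \ge\ F(\bar a,\bar b,\bar c)\ \ge\ \Gamma(\bar a,\bar b,\bar c)
=\rho\,e^{\frac23(\ell-\ell^*+W)}\ \ge\ \rho+\frac{2\rho}3(\ell-\ell^*+W).$$
Because $2\rho/3>1/2$, this forces $W=0$, $\ell=\ell^*$, and $F=\Gamma=\rho$. In particular, (\ref{eqBound}) holds. At a point of equality, the effects are constant on blocks, and Lemma \ref{lemMeans} shows that $\bar a=\bar b=\bar c$. The normalization gives $\av a=1$, so $\kappa\bar a\in X$.

Conversely, for $x\in X$, take effects that are constant on blocks with $\bar a=\bar b=\bar c=x/\kappa$. Then $F=\rho$ and $\ell=\ell^*$, so they define a member of the model that attains the bound. The resulting map from the compact set $X$ is continuous and injective, and hence is a homeomorphism onto the set of equality.
\end{proof}

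The main result follows.

\begin{theorem}\label{thMain}
Let $V$ be a non-empty compact real algebraic set. For each of the models (B) and (C), there are a table and a partition of it into two strata such that:
\begin{enumerate}[(i)]
\item For all balanced data, the set of MLEs of the cell probabilities is homeomorphic to $V$.
\item The model is a smooth manifold in a neighborhood of this set.
\item There are balanced data with all counts equal to $1$ or $2$ and with $N_1=N_2$. For these data, the set of MLEs in the model for expected frequencies is also homeomorphic to $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{thEmbed} and \ref{thTransfer} give (i), and Lemma \ref{lemStrata}(iii) gives (iii).

For (ii), perturb $a$ at an MLE by a vector that is constant on blocks and has average zero. The grand total is preserved, and the difference of the stratum totals is a fixed positive multiple of $F-\rho$. Since $F-\Gamma$ has a local minimum at the MLE, the differentials of $F$ and $\Gamma$ agree there. The vector $\bar a$ is not constant, so the derivative of $\av{\log\bar a}$, and hence of $\Gamma$, is non-zero for some such perturbation. The two constraints thus have independent differentials, and the implicit function theorem applies.
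\end{proof}

By Theorem \ref{thPos}(iii), the model (C) with two strata has both the smallest number of totals and the smallest number of effects per cell for which such a result is possible. By Theorem \ref{thPos}(i), the class of sets $V$ could be enlarged, for positive data, at most to compact unions of components of algebraic sets.

The class $\exists\R$ consists of the decision problems reducible in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals. It contains NP.

\begin{corollary}\label{corETR}
The following problem is $\exists\R$-complete. Given a three-way table with counts $1$ and $2$, a partition into two strata with $N_1=N_2$, and a rational number $\vartheta$, decide whether some $\boldsymbol p$ in the model (B) satisfies $\prod_ip(i)^{y(i)}\ge\vartheta$.
\end{corollary}

\begin{proof}
The conditions form a polynomial system of polynomial size, so the problem is in $\exists\R$.

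It is $\exists\R$-complete to decide whether integer polynomials of degree at most $2$ have a common zero $z$ in the unit ball (Schaefer, 2013, Lemma 3.9). Homogenize them with a variable $z_0$, and add the equation $|z|^2+z_\infty^2=z_0^2$ with one more variable. The question becomes whether a homogeneous system has a non-zero solution. Introduce variables for $2z_i,4z_i,\dots$ through linear doubling equations, and expand the coefficients in binary. The equations remain homogeneous, and their coefficients become bounded.

Apply Lemma \ref{lemQuad}, and put $n=n_0$, $\tau_i=1$, $\kappa=1+\eta_n$. This system is tight. Since $H$ increases from $0$ to infinity along every ray from the origin in $\Pi$, the set $X$ is non-empty exactly when a non-zero solution exists. The entries of the matrices $g^k$ have a polynomially bounded common denominator, so the table of Theorem \ref{thTransfer} and the data of Lemma \ref{lemStrata}(iii) are obtained in polynomial time. By that theorem, the value $\vartheta=(2/(\kappa^3|\I|))^N$ is reached if and only if $X\ne\emptyset$.
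\end{proof}

\section{Independence in Two-Way Tables}\label{secTwo}

Lemma \ref{lemMeans} uses three vectors of effects and is not available for the model (A). In this case, lower bounds are obtained from the third order term of the log-likelihood. Clique numbers are encoded by a cubic form on a sphere, following Nesterov (2003).

Take a graph with $k\ge3$ vertices and clique number $\omega\ge2$, and let $n=2k(k-1)$. Assign real numbers $x_i$ to the vertices and $t_{ij}$ to the edges, and put $t_{ij}=0$ for non-edges. Let $w\in\R^n$ have, for each pair $i<j$, the four coordinates
$$sx_i+s'x_j+ss't_{ij},\qquad s,s'=\pm1.$$
These vectors form a linear subspace. Let $\mathbf P$ be the orthogonal projection onto it; its entries have the common denominator $4(k-1)$. With $\|w\|^2=\av{w^2}$, and $|\cdot|$ denoting the usual Euclidean norm,
$$\av w=0,\qquad \|w\|^2=\frac4n\big((k-1)|x|^2+|t|^2\big),\qquad \av{w^3}=\frac{24}n\sum_{\text{edges}}x_ix_jt_{ij}.$$
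By the theorem of Motzkin and Straus (1965), the maximum of $\sum_{\text{edges}}x_i^2x_j^2$ over $|x|=1$ is $(1-1/\omega)/2$. For given $|x|$ and $|t|$, the largest value of $\sum x_ix_jt_{ij}$ is therefore $|x|^2|t|\sqrt{(1-1/\omega)/2}$. Under $\|w\|=1$, this is maximal when $x$ accounts for two thirds of $\|w\|^2$, and
\begin{equation}\label{eqSkew}
\max_{\|w\|=1}\av{w^3}=c_\omega,\qquad c_j=2\sqrt{\frac{k(1-1/j)}{3(k-1)}}.
\end{equation}
For $1\le j<k$, one has $c_{j+1}\le2/\sqrt3$ and $c_{j+1}^2-c_j^2\ge8/(3n)$. Consequently,
\begin{equation}\label{eqGap}
c_{j+1}-c_j>1/n.
\end{equation}

Put $\theta=10^{-4}n^{-3}$, and apply Lemma \ref{lemStrata} with $M=1$, $G=2n$, and $g_{ij}=nP_{ij}-\theta^2$. This divides the table $U\times U$ into two strata. A member of the model (A) has entries $2a_ub_v/|\I|$, with $\av a=\av b=1$ and $\av{\sigma ab}=0$. For balanced data,
$$l(\boldsymbol p)=N\{\log(2/|\I|)-\Delta\},\qquad \Delta=W+\av{\psi(\bar a)}+\av{\psi(\bar b)},$$
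where $W=W(a)+W(b)$. Write $\Delta_j=\theta^2-\frac23c_j\theta^3$.

\begin{lemma}\label{lemCubic}
\begin{enumerate}[(i)]
\item Some member of the model has $\Delta\le\Delta_\omega+\theta^3/(100n)$.
\item Suppose that a member of the model has $\Delta\le2\theta^2$, and that $w=\mathbf P(\bar a+\bar b)/2$ satisfies $\av{w^3}\le c_j\|w\|^3$, where $j\le k$. Then $\Delta\ge\Delta_j-\theta^3/(100n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi(1+z)-z^2/2+z^3/3$ has derivative $z^3/(1+z)$. It is thus non-negative for $z>-1$, and at most $z^4/2$ for $|z|\le1/2$. Put $u=\bar a-1$ and $v=\bar b-1$. As $\mathbf P$ annihilates constants,
$$\av{g\,\bar a\bar b}=\tfrac1n(\mathbf Pu)'(\mathbf Pv)-\theta^2.$$

(i) Take effects constant on blocks, with $u=v=\theta w^*$, where $w^*$ attains the maximum in (\ref{eqSkew}). They satisfy the constraint, and $\av{u^4}\le n\theta^4$. Hence $\Delta\le\Delta_\omega+n\theta^4$, which suffices.

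(ii) Each $\psi(\bar a_i)$ and $\psi(\bar b_i)$ is at most $2n\theta^2<1/4$. By (\ref{eqPsi}), the block averages are at most $2$, and $\|u\|,\|v\|,\|w\|\le3\theta$. The coordinates of $u,v,w$ are therefore bounded in absolute value by $\mu=3\sqrt n\,\theta$. Since $W\le2\theta^2\le(4096G)^{-2}$, Lemma \ref{lemStrata}(ii) gives
$$\|w\|^2\ge\tfrac1n(\mathbf Pu)'(\mathbf Pv)\ge\theta^2-W/2.$$
The vector $u+v-2w$ is orthogonal to $w$, so
$$\|u\|^2+\|v\|^2=2\|w\|^2+\|u-w\|^2+\|v-w\|^2.$$
Further, $|\av{u^3}-\av{w^3}|\le3\mu^2\|u-w\|$, and the same holds for $v$. Using $z^2/2-\mu^2z\ge-\mu^4/2$ for $z=\|u-w\|$ and $z=\|v-w\|$, one obtains
$$\Delta\ge W+\|w\|^2-\tfrac23c_j\|w\|^3-\mu^4.$$
On $[0,9\theta^2]$, the derivative of $z-\frac23c_jz^{3/2}$ lies between $0$ and $1$. The right side is thus at least $W/2+\Delta_j-81n^2\theta^4$, and $81n^2\theta^4<\theta^3/(100n)$.
\end{proof}

\begin{theorem}\label{thTwo}
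Consider the model (A) with two strata.
\begin{enumerate}[(i)]
\item For every fixed $\varepsilon>0$, it is NP-hard, given the table and the strata, to compute $\max l$ with additive error at most $N^{1-\varepsilon}$. This holds even for balanced data with counts $1$ and $2$ and with $N_1=N_2$.
\item For every $k\ge3$, there is a table with two strata, of size polynomial in $k$, for which the set of MLEs for balanced data has at least $2^k$ connected components. For all positive data whose marginal proportions are sufficiently close to uniform, its likelihood has at least $2^k$ local maxima.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lemCubic} and (\ref{eqSkew}), $|\min\Delta-\Delta_\omega|\le\theta^3/(100n)$. By (\ref{eqGap}), consecutive numbers $\Delta_j$ differ by more than $2\theta^3/(3n)$.

(i) In Lemma \ref{lemStrata}, choose $m\ge(5n/\theta^3)^{1/\varepsilon}$, still polynomial in $k$, and use the data from part (iii) of that lemma. Since $N\ge m$, an error of $N^{1-\varepsilon}$ in $\max l$ is an error of at most $\theta^3/(5n)$ in $\min\Delta$. Such an approximation determines the clique number, whose computation is NP-hard.

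(ii) Take the complete graph, so that $\omega=k$, and consider the compact subset of the model
$$\mathcal C=\{\boldsymbol p:\Delta\le\min\Delta+\theta^3/(2n)\}.$$
The vertex coordinates $x_i$ of $w=\mathbf P(\bar a+\bar b)/2$ are continuous functions of $\boldsymbol p$. If one of them is zero, the calculation leading to (\ref{eqSkew}) gives $\av{w^3}\le c_{k-1}\|w\|^3$. By Lemma \ref{lemCubic}(ii), this cannot happen on $\mathcal C$. Thus $\mathcal C$ splits into disjoint compact pieces according to the signs of $x_1,\dots,x_k$.

Changing the signs of $x_i$ and of all $t_{ij}$ at the vertex $i$ amounts to a permutation of the $n$ coordinates of $w$. This permutation commutes with $\mathbf P$. By Lemma \ref{lemStrata}(i), applying it to the row blocks and the column blocks preserves the strata, and it also preserves $\Delta$. Each of the $2^k$ sign patterns is therefore attained by an MLE.

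If the marginal proportions change slightly, $l/N$ changes uniformly little on $\mathcal C$. Its maximum on each piece is then attained at a point where $\Delta<\min\Delta+\theta^3/(2n)$, and such a point is a local maximum in the model.
\end{proof}

\section{Applications}\label{secApp}

The first example shows that the results also apply without stratified sampling.

\begin{example}
Suppose that a single multinomial sample is taken, and that a subset $\I_1$ of the cells is known to have probability $1/2$. This is a log-linear model with one linear constraint, of the kind studied by Haber and Brown (1986). For (A), (B), and (C), doubling the probabilities turns it into the model (\ref{eqModel}) with strata $\I_1$ and $\I\setminus\I_1$. Theorems \ref{thMain} and \ref{thTwo} and Corollary \ref{corETR} therefore carry over. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm computes the deviance of two-way independence, with one known subtable probability, to within $N^{1-\varepsilon}$ for all tables and subtables. \qed
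\end{example}

The second example concerns the mixed parameterization.

\begin{example}
With one total, a distribution in a relational model is determined by its subset sums, given up to a constant of proportionality (Klimova et al., 2012; Klimova \& Rudas, 2015). The natural extension to two totals allows one constant for each stratum, which is the system (\ref{eqModel}), (\ref{eqLik}). In Theorem \ref{thMain}, the constraints have independent differentials at the MLEs, so every MLE solves this system for some $\alpha_1,\alpha_2$. The distributions that share the same generalized odds ratios and the same adjusted subset sums may thus contain a copy of any compact real algebraic set. By Theorem \ref{thPos}(ii), one of the two constants is non-positive at every MLE whenever $V$ has more than one point. With a single total, positivity is automatic. \qed
\end{example}

These are worst case results. The strata are chosen for the purpose, and the data are not claimed to be typical samples from the model. Whether Theorem \ref{thMain} also holds for the model (A) is left open.

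\section*{References}

\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=1pt}

\item Abrahamsen, M., Adamaszek, A., \& Miltzow, T. (2022). The art gallery problem is $\exists\R$-complete. \textit{Journal of the ACM, 69}(1).

\item Akbulut, S., \& King, H. (1992). \textit{Topology of real algebraic sets}. Springer.

\item Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. \textit{Journal of the Royal Statistical Society B, 25}, 220--233.

\item De Loera, J. A., \& Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. \textit{SIAM Journal on Optimization, 17}, 806--821.

\item Drton, M., \& Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \textit{Biometrika, 91}, 383--392.

\item Fienberg, S. E., Hersh, P., Rinaldo, A., \& Zhou, Y. (2007). Maximum likelihood estimation in latent class models for contingency table data. arXiv:0709.3535.

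\item Fienberg, S. E., \& Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. \textit{Annals of Statistics, 40}, 996--1023.

\item Forcina, A. (2017). Multiplicative models for frequency data, estimation and testing. arXiv:1704.06762.

\item Haber, M., \& Brown, M. B. (1986). Maximum likelihood methods for log-linear models when expected frequencies are subject to linear constraints. \textit{Journal of the American Statistical Association, 81}, 477--482.

\item Haberman, S. J. (1974). \textit{The analysis of frequency data}. University of Chicago Press.

\item Klimova, A., \& Rudas, T. (2015). Iterative scaling in curved exponential families. \textit{Scandinavian Journal of Statistics, 42}, 832--847.

\item Klimova, A., \& Rudas, T. (2016). On the closure of relational models. \textit{Journal of Multivariate Analysis, 143}, 440--452.

\item Klimova, A., \& Rudas, T. (2018). On the role of the overall effect in exponential families. \textit{Electronic Journal of Statistics, 12}, 2430--2453.

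\item Klimova, A., Rudas, T., \& Dobra, A. (2012). Relational models for contingency tables. \textit{Journal of Multivariate Analysis, 104}, 159--173. arXiv:1102.5390.

\item Lang, J. B. (2004). Multinomial-Poisson homogeneous models for contingency tables. \textit{Annals of Statistics, 32}, 340--383.

\item Mart\'{\i}n, N., \& Pardo, L. (2010). Poisson loglinear modeling with linear constraints on the expected cell frequencies. arXiv:1008.2732.

\item Mn\"ev, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \textit{Lecture Notes in Mathematics, 1346}, 527--543.

\item Motzkin, T. S., \& Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \textit{Canadian Journal of Mathematics, 17}, 533--540.

\item Nesterov, Yu. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

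\item Parusi\'nski, A., \& Rond, G. (2020). Algebraic varieties are homeomorphic to varieties defined over number fields. \textit{Commentarii Mathematici Helvetici, 95}, 339--359.

\item Schaefer, M. (2013). Realizability of graphs and linkages. In J. Pach (Ed.), \textit{Thirty essays on geometric graph theory} (pp.\ 461--482). Springer.

\end{list}

\end{document}
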